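# Mesoscopic Closure of Realized Escape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient attack traces a history of directions. This paper asks whether model capacity can fragment these histories without limit at a fixed angular tolerance $\vartheta$. It cannot, provided the attacked field becomes convex after the addition of a convex $B$-Lipschitz function, with $B$ measured in units of the steepness along the path. In the worst case a history needs $\exp((\pi+o(1))B\cot\vartheta)$ straight pieces, and the dominant branch mass is doubly exponentially small with the same sharp exponent. For ReLU networks of fixed depth and path norm $A$, the worst-case number of pieces is $\exp(\Theta(A^{2/3}))$. The upper bounds on the number of pieces depend on neither width nor input dimension.

**Keywords:** adversarial robustness, branch coherence, difference-of-convex functions, gradient flows, path norm

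## 1 Introduction

A gradient attack moves each data point along a path, and the directions taken form a history. Huang (2026) studies these histories at finite resolution. Points with a common history form a branch, and the loss of mass from the largest branch is bounded by a flux through cell interfaces. That flux depends on the individual model. For large models, Huang warns of *mesoscopic nonclosure*, in which a fixed catalog of histories stops being representative.

This paper asks how large a catalog must be to serve all models at once. Counting activation regions gives no answer, since their number is unbounded even when the weights have bounded norm. Curvature gives none either, since the gradient of a ReLU network is discontinuous.

The answer comes from an energy balance. A descent path that oscillates lowers the field by more than its chords predict. Nonconvexity must supply this excess at every scale coarser than the oscillation, and the total supply over all scales is finite.

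*Contributions and scope.* Normalize the steepness along the path to lie in a fixed bin $[1,\varrho]$. Let $\mathsf N$ be the worst-case number of pieces needed to describe a history within mean-square angular tolerance $\vartheta$. Let $\mathsf D_n$ be the worst-case dominant branch mass at that tolerance in $\mathbb R^n$. We prove
$$
\log \mathsf N\sim\pi B\cot\vartheta,
\qquad
\log\Big(\frac1n\log\frac1{\mathsf D_n}\Big)\sim\pi B\cot\vartheta
$$
as $B\to\infty$, where the second law assumes $n/B\to\infty$. For ReLU networks of any fixed depth, we prove $\log\mathsf N\asymp A^{2/3}$. The setting is continuous-time Euclidean descent of a single observable field. The upper bounds in $B$ also allow small directional errors.

*Organization.* Section 2 collects the tools, and Section 3 defines histories and proves the energy balance. Section 4 establishes the laws in $B$, and Section 5 treats fixed depth. Section 6 discusses consequences and earlier work. Section 7 lists what remains open.

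## 2 Mathematical Preliminaries

Vector norms are Euclidean, $\|\cdot\|_2$ is the norm of $L^2([0,1];\mathbb R^n)$, and $\partial^{\mathrm C}$ is the Clarke subdifferential. We use its sum and maximum rules (Clarke, 1983).

### 2.1 Convexifiable Fields and Networks

A field $\psi:\mathbb R^n\to\mathbb R$ is *$B$-convexifiable* if $\psi+g$ is convex for some convex $B$-Lipschitz $g$. Then $\partial^{\mathrm C}\psi\subset\partial(\psi+g)-\partial g$. For a Lipschitz path $\xi$, the convex chain rule (Brezis, 1973) therefore gives, for a.e. $t$,
$$
(\psi\circ\xi)'(t)=q\cdot\dot\xi(t)\quad\text{for every }q\in\partial^{\mathrm C}\psi(\xi(t)).\tag{1}
$$

A network of depth $0$ is an affine function $\ell$, with path norm $A(\ell)=\|\nabla\ell\|$. A network of depth at most $L$ and its path norm have the form
$$
\psi=\ell+\sum_i c_i\,(y_i)_+,\qquad A(\psi)=\|\nabla\ell\|+\sum_i|c_i|\,A(y_i),
$$
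with finitely many networks $y_i$ of depth at most $L-1$ (compare Neyshabur et al., 2015).

The identity $(g_1-g_2)_+=\max(g_1,g_2)-g_2$, used for example by Zhang et al. (2018), shows inductively that $\psi$ is a difference of two convex $A(\psi)$-Lipschitz functions. Thus every network is $A(\psi)$-convexifiable.

### 2.2 Fourier Conventions

Functions on $[0,1]$ are extended periodically unless stated otherwise, with frequencies $\omega\in2\pi\mathbb Z$. Write $\bar u_h(t)=h^{-1}\int_t^{t+h}u$. Let $\Pi_k$ average over each of $k$ equal subintervals, and put $E_u(R)=\sum_{|\omega|>R}\|\hat u_\omega\|^2$. Applying the Poincaré inequality on each subinterval to the low-frequency part gives
$$
\|u-\Pi_ku\|_2\le\sqrt{E_u(R)}+\frac{R}{\pi k}\qquad\text{if }\|u\|_2\le1.\tag{2}
$$

Define the following kernels, each with value $0$ at $0$:
$$
S(x)=1-\frac{\sin x}{x},\qquad K(x)=\frac{2(1-\cos x)}{x},\qquad M(x)=\frac1\pi\int_0^xK(u)\frac{du}{u}.
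$$
One has $\int_0^\infty K(u)\,du/u=\pi$ and $0\le1-M(x)\le4/(\pi x)$. Also $K(x)\ge4x/\pi^2$ on $[0,\pi]$.

**Lemma 1 (Kernel comparison).** $M\le S+K$ on $[0,\infty)$.

*Proof.* On $[0,\pi]$, $M(x)\le x/\pi\le K(x)$. For larger $x$, the claim reads
$$\sin x-2(1-\cos x)\le x(1-M(x)).$$
The left side is nonpositive on $[\pi,2\pi]$ and never exceeds $\sqrt5-2$. Integration by parts gives $|\int_x^\infty u^{-2}\cos u\,du|\le2x^{-2}$. For $x\ge2\pi$, the right side is therefore at least $\frac2\pi(1-\frac1\pi)>\sqrt5-2$. ∎

### 2.3 Convex Interpolation

The next statement is a form of the interpolation theorem of Taylor, Hendrickx and Glineur (2017).

**Lemma 2 (Smooth convex interpolation).** Suppose $\lambda>0$ and the triples $(z_\alpha,c_\alpha,p_\alpha)$ satisfy $\|p_\alpha\|\le B$ and
$$
c_\beta-c_\alpha-p_\alpha\cdot(z_\beta-z_\alpha)\ge\tfrac\lambda2\|p_\alpha-p_\beta\|^2\quad\text{for all }\alpha,\beta.
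$$
Then some convex, $B$-Lipschitz, $C^{1,1}$ function has value $c_\alpha$ and gradient $p_\alpha$ at each $z_\alpha$.

*Proof.* Put $u(z)=\sup_\alpha[c_\alpha+p_\alpha\cdot(z-z_\alpha)+\frac\lambda2\|p_\alpha\|^2]$. At $y_\beta=z_\beta-\lambda p_\beta$, the supremum is attained at $\alpha=\beta$. Hence $u(y_\beta)=c_\beta-\frac\lambda2\|p_\beta\|^2$ and $p_\beta\in\partial u(y_\beta)$. The Moreau envelope $\min_y[u(y)+\|z-y\|^2/(2\lambda)]$ has the required properties, because its minimizer at $z_\beta$ is $y_\beta$. ∎

## 3 Realized History Structure

Two histories should count as the same when their directions agree on average. This section makes that comparison precise and relates the oscillation of a history to the nonconvexity of the field.

### 3.1 Descent Paths and Tolerant Branches

Fix $\varrho\ge1$. Fix also a compact $C^1$ reference manifold $\mathcal M\subset\mathbb R^{n_0}\subset\mathbb R^n$ of positive dimension, with an absolutely continuous probability measure $\mu$.

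**Definition 3 (Descent path).** A unit-speed path $\xi:[0,t_*]\to\mathbb R^n$ is an *$\varepsilon$-descent path* of $\psi$ if some measurable $q(t)\in\partial^{\mathrm C}\psi(\xi(t))$ satisfies
$$
-q\cdot\dot\xi\ge1,\qquad\|q\|\le\varrho,\qquad\|q-(q\cdot\dot\xi)\dot\xi\|\le\varepsilon\qquad\text{a.e.}
$$
It is *exact* if $\varepsilon=0$. Its *history* is $w(t)=\dot\xi(t_*t)$, $t\in[0,1]$.

Steepest descent with Clarke steepness in $[1,\varrho]$ is exact. More generally, consider an observable-consistent path in Huang's sense, with $\psi_z=\psi$, resolution $\theta<\pi/4$, and steepness in $[s_0,\varrho_0s_0]$. It stays within angle $2\theta$ of steepest descent. It is therefore a descent path of $\psi/(s_0\cos2\theta)$, with $\varrho=\varrho_0/\cos2\theta$ and $\varepsilon=\varrho_0\tan2\theta$.

Replacing $\psi$ by $\psi(t_*\,\cdot)/t_*$ preserves $B$ and the path norm. We take $t_*=1$ when proving upper bounds.

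**Definition 4 (History length and tolerant branch mass).** Let $0<\vartheta<\pi/2$. The *history length* $\mathcal N_\vartheta(\xi)$ is the least number of pieces of a step function $u$ with $\|w-u\|_2\le\sin\vartheta$. For a measurable family of paths starting from $P\subset\mathcal M$, the *tolerant dominant branch mass* is
$$
D_\vartheta(P)=\sup_{u\in L^2}\mu\{x\in P:\|w_x-u\|_2\le\sin\vartheta\}.
$$

A unit vector within angle $\vartheta$ of a label $v$ is within distance $\sin\vartheta$ of $v\cos\vartheta$. Thus $D_\vartheta(P)$ is at least Huang's dominant branch mass at resolution $\vartheta$. Some tolerance is necessary for a uniform lower bound. Exact branches require identical switching times, so even for a smooth field they can all be null.

### 3.2 Energy Balance

For a descent path, put $r=-q\cdot w$ and $a_\omega=\|\hat w_\omega\|$, so that $\sum a_\omega^2=1$. Define
$$
Y_h=q\cdot\bar w_h+\bar r_h,\qquad V(h)=\int_0^1(1-w\cdot\bar w_h)\,dt=\sum_\omega S(|\omega|h)\,a_\omega^2.
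$$
Then $|Y_h|\le2\varrho$. By (1), for a.e. $t\le1-h$,
$$
hY_h(t)=q(t)\cdot(\xi(t+h)-\xi(t))-\big[\psi(\xi(t+h))-\psi(\xi(t))\big].\tag{3}
$$

**Lemma 5 (Scale balance).** Let $\xi$ be an $\varepsilon$-descent path of a $B$-convexifiable field. There are $b_\omega\ge0$ with $\sum b_\omega^2\le B^2$ such that, for $0<h<1$,
$$
V(h)-\varepsilon\sqrt{2V(h)}\le\int_0^1Y_h\,dt\le\sum_\omega K(|\omega|h)\,a_\omega b_\omega+2(B+\varrho)h.
$$

*Proof.* Write $q=-rw+q^\perp$. Since $\int\bar r_h=\int r$,
$$
\int Y_h=\int r\,(1-w\cdot\bar w_h)+\int q^\perp\cdot(\bar w_h-w).
$$
The first inequality follows from $r\ge1$ and $\|\bar w_h-w\|^2\le2(1-w\cdot\bar w_h)$.

Let $g$ convexify $\psi$. Choose $\zeta(t)\in\partial g(\xi(t))$ with $q(t)+\zeta(t)\in\partial(\psi+g)(\xi(t))$. The choice of least norm is measurable. Apply the subgradient inequality to $\psi+g$ at $\xi(t)$ and to $g$ at $\xi(t+h)$. With (3), this gives
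$$
Y_h(t)\le(\zeta(t+h)-\zeta(t))\cdot\bar w_h(t)\qquad\text{for a.e. }t\le1-h.
$$
On $(1-h,1]$, this inequality fails by at most $2\varrho+2B$. Integrate and apply Parseval's identity with $b_\omega=\|\hat\zeta_\omega\|$. The resulting multiplier has modulus $|e^{i\omega h}-1|^2/(|\omega|h)=K(|\omega|h)$. ∎

The quantity $V(h)$ counts all oscillation finer than $h$. The sum on the right is concentrated on frequencies near $1/h$. A fine oscillation therefore draws on $\sum b_\omega^2$ at every coarser scale.

## 4 Closure and Fragmentation

Integrating the balance over scales bounds the length of every history. A path built from many circular motions then shows that the bound has the correct exponent.

### 4.1 A Universal Catalog

**Theorem 6 (Closure law).** Let $\xi$ be an $\varepsilon$-descent path of a $B$-convexifiable field, and suppose $\varepsilon\le\frac14\sin\vartheta$. Put
$$
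H(\vartheta)=\frac{16(B+\varrho)}{\sin^{15}\vartheta}\exp\Big(\frac{\pi B\cot\vartheta}{1-2\varepsilon/\sin\vartheta}\Big).
$$
Then, for every $k\ge1$,
$$
\|w-\Pi_kw\|_2\le\sin\vartheta+2\,(H(\vartheta)/k)^{1/3}.
$$

*Proof.* Write $H=H(\vartheta)$, $\tau=\sin\vartheta$, $\delta=\varepsilon/\tau$, and $\Lambda=2(B+\varrho)$. Set
$$
W(h)=\sum M(|\omega|h)\,a_\omega^2,\qquad Z(h)=\sum K(|\omega|h)\,b_\omega^2.
$$
The function $W$ is nondecreasing, is at most $1$, and satisfies $\pi hW'=\sum K(|\omega|h)a_\omega^2$. Moreover, $\int_0^\infty Z\,dh/h\le\pi B^2$. Lemma 1 gives $V\ge W-\pi hW'$.

We claim that $W(1/H)<\tau^2$. Otherwise $W\ge\tau^2$ on $[1/H,\tau^2/\Lambda]$. On this interval,
$$\sqrt{2V}\le V/\tau+\tau/2\le(V+W)/\tau.$$
Lemma 5 and Cauchy–Schwarz then give
$$
(1-2\delta)W\le\pi hW'+\Lambda h+\sqrt{\pi hW'}\,\sqrt Z.
$$
Divide by $hW$ and integrate over the interval. Since $\int W'/W^2\le\tau^{-2}-1=\cot^2\vartheta$, another application of Cauchy–Schwarz yields
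$$
(1-2\delta)\log(H\tau^2/\Lambda)\le\pi\log\tau^{-2}+1+\pi B\cot\vartheta.
$$
As $1-2\delta\ge\frac12$, it follows that
$$H\le e^2\Lambda\,\tau^{-2-4\pi}\exp\big(\pi B\cot\vartheta/(1-2\delta)\big).$$
This contradicts the definition of $H$, since $e^2<8$ and $2+4\pi<15$.

The claim and the tail bound for $M$ give $E_w(R)\le\tau^2+4H/(\pi R)$. Apply (2) with $R=2k(H/k)^{1/3}$. ∎

**Corollary 7 (Universal catalog).** Let $0<\vartheta'<\vartheta$ and $\varepsilon\le\frac14\sin\vartheta'$. Put $\rho=(\sin\vartheta-\sin\vartheta')/3$ and $k=\lceil H(\vartheta')\rho^{-3}\rceil$. There is a catalog of at most $(3/\rho)^{nk}$ step functions that approximates, within $\sin\vartheta$, the history of every $\varepsilon$-descent path of every $B$-convexifiable field on $\mathbb R^n$. Moreover,
$$
\mathcal N_\vartheta(\xi)\le k,\qquad D_\vartheta(P)\ge(\rho/3)^{nk}\mu(P).
$$

*Proof.* Take a $\rho$-net of the unit ball in the $nk$-dimensional range of $\Pi_k$. Apply Theorem 6 at $\vartheta'$, followed by the pigeonhole principle. ∎

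### 4.2 Extremal Histories

Near-equality in the preceding proof requires $1/W$ to be almost affine in $\log(1/h)$. The following amplitudes have that profile.

**Lemma 8 (Helical amplitudes).** Fix $\sigma,\eta\in(0,1)$ and $\ell_0\ge1$. Put
$$c=\sigma^{-2}-1,\qquad \beta=\frac{1+2\eta}{1-\eta},\qquad c_0=\frac{\eta\sigma^2}{2}.$$
For every sufficiently large power of two $k$, there are $J=O(\log k)$ positive triples $(\omega_j,a_j,b_j)$ with $\omega_j\le k$,
$$
\sum a_j^2=1-\sigma^2,\qquad\Big(\sum b_j^2\Big)^{1/2}=(1+o(1))\frac{\beta\log k}{\pi\sqrt c},
$$
such that, for $0<h\le1$,
$$
\sum a_jb_jK(\omega_jh)\ge c_0h+\min\Big\{2,\ \ell_0kh,\ \sum a_j^2S(\omega_jh)+\sigma^2\Big(1+\frac1{kh}\Big)\Big\}.\tag{4}
$$

*Proof.* Choose a power of two $R\ge1/\eta$ with $\int_{1/R}^RK(x)\,dx/x>\pi(1-\eta)$. Then choose an integer $\nu$ so large that $\omega_j=2^{j/\nu}$ and $\Delta=(\log2)/\nu$ satisfy
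$$
\Delta\sum_{j\in\mathbb Z:\ 1/R<\omega_jh\le R}K(\omega_jh)\ge\pi(1-\eta)\qquad\text{for all }h>0.
$$
This is possible because the Riemann sums converge uniformly in the offset of the grid.

Set $J=\nu\log_2k$ and $U_j=(1+cj/J)^{-1}$, so that $U_0=1$ and $U_J=\sigma^2$. For $1\le j\le J$, define
$$
a_j^2=U_{j-1}-U_j=\frac cJU_{j-1}U_j,\qquad b_j=\frac{\beta\Delta}{\pi}\sqrt{J/c}.
$$
Then $a_j^2\asymp1/J$ and $a_jb_j\ge\beta\Delta U_j/\pi$, and both sums have the stated sizes.

Suppose $R/k\le h\le1/R$, and let $j_0$ be the least index with $\omega_{j_0}h\ge1$. The indices in the Riemann sum lie in $[1,J]$ and within bounded distance of $j_0$. The left side of (4) is therefore at least $(1+2\eta)U_{j_0}-O(1/J)$.

Since $|S(x)-\mathbf 1_{x\ge1}|\le\min(x^2,1/x)$, the third entry of the minimum is at most $U_{j_0}+\eta\sigma^2+O(1/J)$. As $U_{j_0}\ge\sigma^2$, (4) holds in this range for large $k$.

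For the remaining ranges, we enlarge two coefficients and use $K(x)\ge4x/\pi^2$.

- Increase $b_1$ so that $a_1b_1\ge3\pi^2R/4$. Its term is then at least $3$ for $1/R\le h\le1$.
- At the index with $\omega_j=k/R$, increase $b_j$ so that $a_jb_j\ge(\ell_0+1)\pi^2R/4$. Its term is then at least $(\ell_0+1)kh$ for $h\le R/k$.

These changes add $O(J)$ to $\sum b_j^2$, which has order $J^2$. ∎

**Theorem 9 (Fragmentation law).** Fix $\vartheta$ and $0<\gamma<\pi\cot\vartheta$. There is a constant $C$ such that the following holds whenever $B\ge C$ and $n\ge2n_0+CB$.

There are convex, $B$-Lipschitz, $C^{1,1}$ functions $g_\pm$ on $\mathbb R^n$, a time $t_*>0$, and a compact set $P\subset\mathcal M$ with $\mu(\mathcal M\setminus P)\le\exp(-ne^{\gamma B})$. From every $x\in P$, the gradient descent path $\xi_x$ of $\psi=g_+-g_-$ has steepness $1$ on $[0,t_*]$, and
$$
\mathcal N_\vartheta(\xi_x)\ge e^{\gamma B},\qquad D_\vartheta(P)\le\exp(-ne^{\gamma B}).
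$$

*Proof.* Choose $\sigma,\eta$ with $\sigma(1-\eta)>\sin\vartheta$ and $\pi\sqrt c/\beta>\gamma$. Choose a Lipschitz, $1$-periodic function $\Phi:\mathbb R\to[-\pi/2,\pi/2]$ with
$$
\Phi(0)=0,\qquad\Phi(t+\tfrac12)=-\Phi(t),\qquad\int_0^1\sin^2\Phi\ge1-\eta.
$$
Fix $\gamma_1\in(\gamma,\pi\sqrt c/\beta)$. Apply Lemma 8 with $\ell_0=1+\operatorname{Lip}\Phi$ and $\log k=\gamma_1B+O(1)$. For large $C$, we have $(\sum b_j^2)^{1/2}\le B-1$ and $d:=n-n_0-2J-1\ge n/2$.

*The paths.* Let $\mathbf e=(e_1,\dots,e_k)$ with $e_p\in\{\pm1\}^d$. On the slot $[(p-1)/k,p/k]$, define vectors in $\mathbb C^J\times\mathbb R\times\mathbb R^d$ by
$$
w_{\mathbf e}(t)=\Big((ia_je^{i\omega_jt})_j,\ \sigma\cos\Phi(kt),\ \sigma\sin\Phi(kt)\frac{e_p}{\sqrt d}\Big),\qquad
\zeta(t)=\big((b_je^{i\omega_jt})_j,0,0\big).
$$
The function $w_{\mathbf e}$ has unit norm and is $\ell_0k$-Lipschitz. Put $\xi_{\mathbf e}(t)=\int_0^tw_{\mathbf e}$. The last block of $\xi_{\mathbf e}$ vanishes at slot endpoints, so its norm is at most $\sigma/(2k)$.

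Let $t,t'\in[0,1]$ and $h=|t'-t|>0$. The mean of $1-w_{\mathbf e}(t)\cdot w_{\mathbf e}(u)$ over $u$ between $t$ and $t'$ is nonnegative and is bounded by each entry of the minimum in (4). For the third entry, use $\cos\Phi\ge0$ and the bound on the last block. Direct calculation also gives
$$
-\zeta(t)\cdot(\xi_{\mathbf e}(t')-\xi_{\mathbf e}(t))=\frac h2\sum a_jb_jK(\omega_jh).
$$
Thus (4) implies, for both signs,
$$
\mp\tfrac12(t'-t)-\big(\zeta(t)\mp\tfrac12w_{\mathbf e}(t)\big)\cdot(\xi_{\mathbf e}(t')-\xi_{\mathbf e}(t))\ge\tfrac12c_0h^2.\tag{5}
$$

*The field.* Since $\mu$ is nonatomic and regular, there are disjoint nonempty compact sets $P_{\mathbf e}\subset\mathcal M$, each of mass at most $2^{-kd}$, whose union $P$ misses as little mass as we wish. Choose $\kappa>0$ with $2\kappa\|x\|\le\frac12$ on $\mathcal M$.

For $x\in P_{\mathbf e}$ and $t\in[0,1]$, prescribe at the point $(x,t_*\xi_{\mathbf e}(t))$ the data
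$$
g_\pm=\kappa\|x\|^2\mp\tfrac12t_*t,\qquad\nabla g_\pm=\big(2\kappa x,\ \zeta(t)\mp\tfrac12w_{\mathbf e}(t)\big).
$$
These gradients have norm at most $B$. We check the hypothesis of Lemma 2.

- For two points with the same $\mathbf e$, (5) bounds its left side below by $\kappa\|x-x'\|^2+\frac12t_*c_0|t-t'|^2$. The prescribed gradients are Lipschitz in $(x,t)$.
- For different arrays, the left side is at least $\kappa\|x-x'\|^2-t_*(2B+1)$. This is uniformly positive for small $t_*$, because the sets $P_{\mathbf e}$ are separated.

Lemma 2 therefore applies with some $\lambda>0$ and produces $g_\pm$. At the prescribed points, $\nabla\psi=(0,-w_{\mathbf e}(t))$. The unique gradient path from $x\in P_{\mathbf e}$ consequently has steepness $1$ and history $w_{\mathbf e}$.

*History length.* Put $v=\sigma^2\int_0^1\sin^2\Phi$. On each slot, the last block of $w_{\mathbf e}$ has mean zero and mean square $v$. A step function with at most $\eta k$ pieces is constant on at least $(1-\eta)k$ slots. Its squared error is at least $(1-\eta)v>\sin^2\vartheta$. Hence $\mathcal N_\vartheta>\eta k\ge e^{\gamma B}$ for large $B$.

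*Branch mass.* The last block equals $\sum_{p,l}e_{pl}f_{pl}$, where the $kd$ functions $f_{pl}$ are orthogonal and have squared norm $v/(kd)$. Let $u_0$ be the last block of a template $u$, and put $\chi=v-\sin^2\vartheta>0$. The inequality $\|w_{\mathbf e}-u\|_2\le\sin\vartheta$ forces
$$
\sum e_{pl}\langle f_{pl},u_0\rangle\ge\tfrac12(\chi+\|u_0\|_2^2)\ge\sqrt\chi\,\|u_0\|_2.
$$
This is impossible if $u_0=0$. Otherwise, $\sum\langle f_{pl},u_0\rangle^2\le\|u_0\|_2^2/(kd)$, so Hoeffding's inequality bounds the fraction of such arrays by $e^{-\chi kd/2}$. For large $B$, this is at most $\exp(-ne^{\gamma B})$. ∎

These paths realize an escape: the retention score $\psi+t_*$ first vanishes along each of them at time $t_*$.

Let $\mathsf N(B,\vartheta)$ be the supremum of $\mathcal N_\vartheta$ over exact descent paths of $B$-convexifiable fields in all dimensions. Let $\mathsf D_n(B,\vartheta)$ be the corresponding infimum of $D_\vartheta(P)/\mu(P)$ in $\mathbb R^n$, over families with $\mu(P)>0$.

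**Corollary 10 (Sharp history and branch laws).** One has
$$\log\mathsf N(B,\vartheta)\sim\pi B\cot\vartheta$$
both as $B\to\infty$ with $\vartheta$ fixed and as $\vartheta\to0$ with $B>0$ fixed. For fixed $\vartheta$, as $B\to\infty$ and $n/B\to\infty$,
$$
\log\Big(\frac1n\log\frac1{\mathsf D_n(B,\vartheta)}\Big)\sim\pi B\cot\vartheta.
$$

*Proof.* For the upper bounds, apply Corollary 7 with $\sin\vartheta'=(1-\eta)\sin\vartheta$, take the relevant limit, and let $\eta\downarrow0$. Theorem 9 gives the lower bounds for fixed $\vartheta$.

For $\vartheta\to0$, fix $\vartheta_0$ and put $\lambda=\sin\vartheta/\sin\vartheta_0$. Take $(\psi,\xi)$ from Theorem 9 with parameters $B/\lambda$ and $\vartheta_0$. The field
$$(z_0,z)\mapsto-\sqrt{1-\lambda^2}\,z_0+\lambda^2\psi(z/\lambda)$$
is $B$-convexifiable and has the exact descent path $(\sqrt{1-\lambda^2}\,t,\lambda\xi(t))$. Its history length at $\vartheta$ is at least $\exp(\gamma B\sin\vartheta_0/\sin\vartheta)$. Finally, let $\gamma\uparrow\pi\cot\vartheta_0$ and $\vartheta_0\downarrow0$. ∎

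## 5 Closure at Fixed Depth

A network of fixed depth has less freedom than a general convexifiable field. At a given time, each unit contributes to (3) mainly at one scale, the distance to its nearest zero along the path. This changes the exponent.

Let $\mathsf N_L(A,\vartheta)$ be the supremum of $\mathcal N_\vartheta$ over exact descent paths of networks of depth at most $L$ and path norm at most $A$, in all dimensions.

**Theorem 11 (Two-thirds law).** For $L,A\ge1$,
$$
\log\mathsf N_L(A,\vartheta)\le C_\varrho\,\frac{(L^2A)^{2/3}}{\sin^2\vartheta}.
$$
For each $\vartheta$ there is $c_\vartheta>0$ such that $\log\mathsf N_1(A,\vartheta)\ge c_\vartheta A^{2/3}$ for all large $A$.

*Proof.* We prove the upper bound in five steps, with $C$ denoting absolute constants.

Expand the network recursively as a tree. Absorb constant units into the affine terms, and normalize every preactivation $y$ to have path norm $1$. Let $\kappa_y$ be the product of the absolute coefficients from $y$ to the output. Then $\sum_y\kappa_y\le LA$.

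Extend $\xi$ to $\mathbb R$ by constants, write $y(s)$ for $y(\xi(s))$, and let $d_y(s)\in[0,\infty]$ be the distance from $s$ to the zero set of this function.

*Step 1: the remainder.* If $\lambda$ is a subgradient of $(\cdot)_+$ at $a$, then
$$|b_+-a_+-\lambda(b-a)|\le|b|\,\mathbf 1_{ab\le0}.$$
Induction with the Clarke sum and maximum rules, together with (3), gives
$$
Y_h(s-h)\le\sum_y\kappa_y\frac{|y(s)|}{h}\,\mathbf 1_{0<d_y(s)\le h}\qquad\text{for a.e. }s\in[h,1].\tag{6}
$$

*Step 2: a square function.* Fix $s\in[0,1]$. For a scalar or vector function $y$ and integers $i\le j$, let $O_y(i,j)$ be the diameter of the set of slopes
$$
\frac{y(s+u)-y(s)}u,\qquad2^i\le|u|\le2^j,
$$
with $0$ adjoined when $j\ge0$. For $0<\alpha\le\frac12$, put
$$U_y(s,k)=\sup_{l\ge0}2^{-\alpha l}O_y(k-l,k+l).$$
This is a seminorm in $y$. We claim that
$$
\sum_k\int_0^1U_\xi(s,k)^2\,ds\le C\alpha^{-2}.\tag{7}
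$$

Since $U_\xi(s,k)\le\sum_j2^{-\alpha|j-k|}O_\xi(j,j+1)$, Young's inequality reduces the claim to $\sum_j\int_0^1O_\xi(j,j+1)^2\,ds\le C$. For $j\ge-1$, one has $O_\xi(j,j+1)\le2^{1-j}$. For smaller $j$, it is at most $2\sup_{|v|\le2}\|F_j(s,v)\|$, where
$$
F_j(s,v)=2^{-j}\big[\xi(s+2^jv)-\xi(s)-v(\xi(s+2^j)-\xi(s))\big].
$$
As a function of $s\in\mathbb R$, this is obtained from $\dot\xi$ by the Fourier multiplier
$$\frac{e^{ixv}-1-v(e^{ix}-1)}{ix},\qquad x=2^j\omega.$$
Its $H^{3/4}([-2,2])$ norm in $v$ is at most $C\min(|x|,|x|^{-1/4})$, by interpolation between $L^2$ and $H^1$. These bounds are square summable in $j$, uniformly in $\omega$. The embedding $H^{3/4}\subset L^\infty$, applied coordinatewise, and Plancherel's theorem prove (7).

*Step 3: passage through a unit.* For scalar $y$, call a scale $j$:

- *free* if $d_y(s)>2^j$;
- *balanced* if $j\ge0$, or if $y$ has zeros on both sides of $s$ at distances in $[2^j,2^{j+1}]$;
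- *bad* if it is neither.

Let $b_y(s)$ count the bad scales, and put $Z_y=2^{\alpha(b_y+1)}$.

The slopes from $s$ to zeros on opposite sides have nonpositive product. So if $j$ is balanced and $i\le j$, the convex hull of the set defining $O_y(i,j+1)$ contains $0$. Each slope of $y_+$ lies between $0$ and the corresponding slope of $y$. Hence $O_{y_+}(i,j)\le O_y(i,j+1)$.

The same inequality holds at a free scale, where $y_+$ equals $y$ or $0$ throughout the window. Among any $b_y+1$ consecutive scales, one is not bad. Therefore
$$
U_{y_+}(s,k)\le Z_y(s)\,U_y(s,k).\tag{8}
$$

Now suppose $0<d_y\le2^k$, and choose $i$ with $2^i<d_y\le2^{i+1}$. None of the scales $k,\dots,k+b_y$ is free, so one is balanced. The slope to the nearest zero has modulus $|y(s)|/d_y$, which is thus at most $O_y(i,k+b_y+1)$. It follows that
$$
2^{-k}|y(s)|\le2\,(2^{-k}d_y)^{1/2}Z_y\,U_y(s,k).\tag{9}
$$

*Step 4: counting bad scales.* Call a component of $\{y\ne0\}$ an excursion. Let $\mathcal Q$ consist of the dyadic intervals $Q\subset[0,1]$ whose closed triple $3Q$ contains an endpoint of an excursion of length at least $|Q|$. If $j$ is bad at $s$, the dyadic interval of length $2^j$ containing $s$ belongs to $\mathcal Q$. Thus $b_y\le\sum_{Q\in\mathcal Q}\mathbf 1_Q$.

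An endpoint lies in at most four triples of each size. For every dyadic $Q_0$, summing over excursions $I$ with an endpoint in $3Q_0$ gives
$$
\sum_{Q\in\mathcal Q,\ Q\subset Q_0}|Q|\le16\sum_I\min(|I|,|Q_0|)\le16\sum_I|I\cap5Q_0|\le80|Q_0|.
$$
By the dyadic John–Nirenberg inequality, this packing condition makes $\sum_Q\mathbf 1_Q$ exponentially integrable with absolute constants. Hence $\int_0^12^{\alpha_0(b_y+1)}\le C$ for an absolute $\alpha_0\in(0,\frac12]$. Take $\alpha=\alpha_0/L$, so that $\int_0^1Z_y^L\le C$.

*Step 5: summation.* Iterating (8) gives $Z_yU_y\le X_yU_\xi$, where $X_y$ is a convex combination of products of at most $L$ factors $Z$. Hölder's inequality gives $\int_0^1X_y\le C$. By (6) and (9),
$$
Y_{2^k}(s-2^k)\le T(s,k)\,U_\xi(s,k),\qquad T=2\sum_y\kappa_yX_y(2^{-k}d_y)^{1/2}\mathbf 1_{0<d_y\le2^k}.
$$
Summing the geometric series yields $\sum_k\int_0^1T\le CLA$.

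Since also $Y_h\le2\varrho$, Lemma 5, Hölder's inequality, and (7) give
$$
\begin{aligned}
\sum_{k<0}V(2^k)
&\le2\varrho+(2\varrho)^{1/3}\sum_{k<0}\int_0^1(TU_\xi)^{2/3}\\
&\le2\varrho+(2\varrho)^{1/3}(CLA)^{2/3}(CL^2)^{1/3}\le C_\varrho(L^2A)^{2/3}.
\end{aligned}
$$
Because $S\ge\frac12$ on $[2,\infty)$, we have $E_w(2^{N+1})\le2V(2^k)$ for $-N\le k<0$. Thus $E_w(2^{N+1})\le2C_\varrho(L^2A)^{2/3}/N$. Choose the least $N$ making this bound at most $\frac14\sin^2\vartheta$. By (2), $\lceil2^{N+1}/\sin\vartheta\rceil$ pieces suffice. This proves the upper bound.

*Lower bound.* Fix $\sigma\in(\sin\vartheta,1)$. Put $\alpha_N=\sigma$ and $\alpha_j=\sqrt{(1-\sigma^2)/N}$ for $0\le j<N$. On $\mathbb R^{N+1}$, let $u_j=z_j/\alpha_j$ and
$$
\psi=-u_0+2\sum_{j=1}^N\Gamma(u_{j-1},u_j+2^{-j}),\qquad\Gamma(a,b)=|b-a|+|b+a|-|a|-b.
$$
This network has depth one and path norm $O_\sigma(N^{3/2})$. For $b>0$, one has $\Gamma(a,b)=\big|b-|a|\big|$.

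Consider the unit-speed path given by
$$u_0=t-1,\qquad u_j=|u_{j-1}|-2^{-j},\qquad0\le t\le2.$$
Except at finitely many times, $u_0,\dots,u_{N-1}$ are nonzero and $\dot u_j=\pm1$. At such a time, put $p_j=\dot u_j\nabla u_j$. Then $\dot\xi=\sum\alpha_j^2p_j$, $p_j\cdot\dot\xi=1$, and
$$
\partial^{\mathrm C}\psi=\Big\{-p_0-\sum_{j=1}^N\lambda_j(p_j-p_{j-1}):|\lambda_j|\le2\Big\}.
$$
Every element has inner product $-1$ with $\dot\xi$. The choice $\lambda_j=\sum_{i\ge j}\alpha_i^2$ gives $-\dot\xi$, which is therefore the element of least norm. The path is a steepest descent path of steepness $1$.

The last velocity coordinate alternates between $\pm\sigma$ on $2^N$ equal intervals. Choose $\eta>0$ with $(1-\eta)\sigma^2>\sin^2\vartheta$. A step function with at most $\eta2^{N-1}$ pieces is constant on a fraction at least $1-\eta$ of the periods, so its error exceeds $\sin\vartheta$. Taking $N$ to be a small multiple of $A^{2/3}$ finishes the proof. ∎

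## 6 Learning-Theoretic Consequences

The laws above identify which kinds of capacity can fragment an attack.

### 6.1 Capacity and Branch Coherence

*Width and depth alone do not cause nonclosure.* Fix the input dimension, the steepness bin, and the tolerance. Corollary 7 gives one finite catalog for all ReLU networks of bounded path norm, at every width and depth. It needs no regularity assumption on cell interfaces.

*Smoothness alone does not prevent fragmentation.* The fields of Theorem 9 are $C^{1,1}$, and their paths are unique and have constant steepness. Their branch mass is nevertheless doubly exponentially small, even when the data lie on a curve.

### 6.2 Relation to Earlier Work

*Regularity of nonsmooth flows.* Flows driven by a difference of subdifferentials were studied by Ôtani (1977). Bressan, Cellina and Colombo (1989) used the convex chain rule to upgrade weak convergence of velocities to strong convergence, without a rate. Lemma 5 quantifies that idea. Fractional time regularity is known for convex evolution problems (Savaré, 1996). To our knowledge, no dimension-free modulus for the velocity was previously available in the convexifiable class. Corollary 10 shows that it is logarithmic and identifies its constant.

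*Nonconvexity and expressivity.* Kong and Lewis (2024) use a related nonconvexity modulus along segments to bound the cost of finding approximately stationary points. Region counts (Montúfar et al., 2014) grow with the architecture and ignore how large each turn is. The lower bound in Theorem 11 borrows the folding map of Telgarsky (2016). Here the descent dynamics composes the folds, so one hidden layer suffices.

*Multiscale estimates.* Logarithmic regularity arises in transport equations through summation over scales (Léger, 2018; Bruè et al., 2026). Those results concern a transported scalar, whereas the estimates here hold on each individual trajectory. Inequality (7) is a version of the square-function estimate of Dorronsoro (1985).

## 7 Concluding Remarks

At a fixed tolerance, the ratio of convexification cost to steepness controls the complexity of realized escape, and the sharp exponent is $\pi B\cot\vartheta$. At fixed depth, the exponent has order $A^{2/3}$.

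Two cases remain open. The extremal examples use a growing input dimension, so the sharp laws in a fixed dimension are undetermined. At unrestricted depth, the results place the logarithm of the worst-case history length between constant multiples of $A^{2/3}$ and $A$.
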